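# The Worst-Case Rate of Memory Gradient Methods with Exact Search on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the unrestarted method that minimizes exactly over the span of the last $a$ gradients and the last $b$ steps. On strongly convex functions with Lipschitz gradient and condition number $\kappa$, its worst asymptotic convergence factor over all dimensions is $1-\Theta(1/T)$, where

$$T=\max\left\{\frac{\kappa}{a},\ \frac{\kappa^{2/3}}{(b+1)^{1/3}},\ \sqrt{\kappa}\right\}.$$

The constants are absolute, and the result covers every $a\ge1$ and $b\ge0$. The lower bounds use smooth functions that are quadratic near the minimizer. For twice continuously differentiable functions we also find the exact factor when $b=0$ and $a$ is at most about $(6\kappa)^{1/3}$, and its exact limit as $a\to\infty$ for each $b$.

Keywords: Unconstrained optimization, Memory gradient method, Supermemory gradient method, Convergence rate

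## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is strongly convex and has a Lipschitz gradient, with condition number $\kappa$. For iterates $x_k$ and the minimizer $x^*$, write $g_k=\nabla f(x_k)$, $s_k=x_k-x_{k-1}$ and $\Delta_k=f(x_k)-f(x^*)$. Memory gradient methods with exact search have the form

$$x_{k+1}=\operatorname*{arg\,min}_{x\in x_k+S_k}f(x),\qquad S_k=\operatorname{span}\{g_k,\dots,g_{k-a+1},\ s_k,\dots,s_{k-b+1}\}. \tag{2}$$

The choice $(a,b)=(1,0)$ is steepest descent. The choice $(1,1)$ is the memory gradient method (Miele and Cantrell, 1969), and $(1,b)$ is the supermemory gradient method (Cragg and Levy, 1969).

Such methods rest on the expectation that information from several earlier iterations makes a method faster. That expectation also motivates the algorithm of Zhang (n.d.), which uses an inexact search and is shown to converge globally, without a rate. We ask how much the stored information is worth when it is used as in (2).

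Steepest descent needs of order $\kappa$ iterations per digit of accuracy in the worst case (de Klerk, Glineur and Taylor, 2017), while optimal methods need of order $\sqrt\kappa$ (Nemirovsky and Yudin, 1983). The closest work to ours is (Kuruzov, Dorofeev and Gasnikov, 2026). With $m=\max\{a,b\}$ at most a small multiple of $\sqrt\kappa$, they give a lower bound of order $\kappa/m$. They also show that $a=b\ge1.39\sqrt\kappa$ attains the optimal order. For $a=b=1$ they construct a slow example that is quadratic near its minimizer. These results do not separate the two kinds of memory.

We prove that the worst asymptotic convergence factor of (2) is $1-\Theta(1/T)$ for every pair $(a,b)$, where

$$T=\max\left\{\frac{\kappa}{a},\ \frac{\kappa^{2/3}}{(b+1)^{1/3}},\ \sqrt{\kappa}\right\}. \tag{3}$$

For the worst-case asymptotic number of iterations per digit, this has four consequences.

- With $b$ bounded, storing more gradients helps until $a$ is of order $\kappa^{1/3}$. No finite number of them improves the order $\kappa^{2/3}$.
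- With $a$ bounded, no finite number of stored steps improves the order $\kappa$.
- For $a\le\sqrt\kappa$, a speed-up of order $a$ is obtained exactly when $b+1$ is at least of order $a^3/\kappa$.
- The optimal order is attained exactly when both $a$ and $b+1$ are at least of order $\sqrt\kappa$.

The upper bound holds from the first iteration. The slow behavior in the lower bounds begins after at most $a+b$ iterations, and we do not control the decrease before then.

Several ideas come from earlier work. Summing orthogonal gradients is Nemirovsky's argument, and a block form appears in (Karimi and Vavasis, 2012). Linear convergence of wrongly started conjugate gradients goes back to (Crowder and Wolfe, 1972) and (Powell, 1976). Rotating trajectories are used in (Goujaud, Taylor and Dieuleveut, 2023) and (Kuruzov, Dorofeev and Gasnikov, 2026). The latter paper also steers a method onto such a trajectory.

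Section 2 states the method. Sections 3 and 4 prove the upper and lower bounds, and Section 5 gives the exact factors.

## 2. The Memory Gradient Method

Fix $0<\mu<L$ and put $\kappa=L/\mu$. Our hypotheses are the following.

(H1) $f$ is differentiable and $\mu$-strongly convex on $\mathbb R^n$.

(H2) $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$.

**Algorithm M$(a,b)$:** integers $a\ge1$, $b\ge0$; $x_0\in\mathbb R^n$; $k:=0$.

**Step 1** Terminate if $g_k=0$.

**Step 2** Form $S_k$ as in (2), omitting $g_i$ for $i<0$ and $s_i$ for $i<1$.

**Step 3** Let $x_{k+1}$ minimize $f$ on $x_k+S_k$. Increase $k$ by one and return to Step 1.

After termination we keep $x_k=x^*$. Step 3 is equivalent to

$$s_{k+1}\in S_k,\qquad g_{k+1}\perp S_k. \tag{4}$$

Let $\rho(a,b,\kappa)$ be the supremum of $\limsup_k\Delta_k^{1/k}$ over all $n$, all $x_0$ and all $f$ satisfying (H1) and (H2) with $L/\mu=\kappa$. Let $\rho_2(a,b,\kappa)$ be the same supremum over $f\in C^2$. We write $B=b+1$, and $u\parallel v$ means that $u$ is a nonzero multiple of $v$.

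**Lemma 1** If (H1) and (H2) hold, then for $k\ge t$,

$$g_k^Tg_{k-t}=0\quad(1\le t\le a),\qquad g_k^T(x_k-x_{k-t})=0\quad(0\le t\le B), \tag{5}$$

$$\|g_k\|^2\le2L(\Delta_k-\Delta_{k+1}),\qquad \|x_k-x_{k-t}\|^2\le\frac2\mu(\Delta_{k-t}-\Delta_k)\quad(0\le t\le B). \tag{6}$$

**Proof** Relations (5) follow from (4) at index $k-1$. The first part of (6) follows by comparing $x_{k+1}$ with $x_k-g_k/L$. The second is strong convexity at $x_k$ combined with (5). ∎

## 3. Global Convergence Rate

**Lemma 2** Let (H1) and (H2) hold, let $1\le j\le a$, and put $\delta=\Delta_k-\Delta_{k+j}$. Then

$$j\Delta_{k+j}\le2\sqrt{\kappa\delta\Delta_k}+2\delta\sqrt{\kappa j/B}. \tag{7}$$

**Proof** The gradients $g_k,\dots,g_{k+j-1}$ are mutually orthogonal. By (6), the sum of any subset of them has norm at most $\sqrt{2L\delta}$.

Put $y_l=x_{k+lB}$ for $0\le l\le h=\lfloor(j-1)/B\rfloor$. By (6) and the Cauchy–Schwarz inequality,

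$$\sum_{l=1}^h\|y_l-y_{l-1}\|\le\sqrt{2h\delta/\mu}.$$

For $k\le i<k+j$, let $l(i)=\lfloor(i-k)/B\rfloor$. By (5), $g_i^T(x_i-y_{l(i)})=0$. Convexity therefore gives

$$\Delta_{k+j}\le g_i^T(x_i-x^*)=g_i^T(x_k-x^*)+\sum_{l=1}^{l(i)}g_i^T(y_l-y_{l-1}).$$

Summing over $i$ and exchanging the two sums, we obtain

$$j\Delta_{k+j}\le\sqrt{2L\delta}\left(\|x_k-x^*\|+\sqrt{2h\delta/\mu}\right).$$

Now use $\|x_k-x^*\|^2\le2\Delta_k/\mu$ and $h\le j/B$. ∎

**Theorem 1** If (H1) and (H2) hold, then M$(a,b)$ satisfies

$$\Delta_k\le2\exp\left(-\frac{k}{14T}\right)\Delta_0\qquad(k\ge0).$$

**Proof** Take $j=\lceil\kappa/T\rceil$. Since $1\le\kappa/T\le a$, we have $j\le a$ and $j\le2\kappa/T$. It follows from (3) that $j\le2T$, $\kappa/j\le T$ and $\kappa j/B\le2T^2$.

Inserting $2\sqrt{\kappa\delta\Delta_k}\le j\Delta_k/2+2\kappa\delta/j$ in (7) gives

$$\frac j2\Delta_k\le\delta\left(j+\frac{2\kappa}j+2\sqrt{\kappa j/B}\right)\le7T\delta.$$

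Thus $\Delta_{k+j}\le e^{-j/(14T)}\Delta_k$. The claim follows because $\Delta_k$ is nonincreasing and $e^{j/(14T)}<2$. ∎

## 4. Lower Bounds

Call $r\in(0,1)$ *attainable* for $(a,b,\kappa)$ if there are a dimension $n\le a+b+1$, a function $f\in C^\infty(\mathbb R^n)$ and a point $x_0$ with the following properties. The function satisfies (H1) and (H2) with $L/\mu=\kappa$, it is quadratic near its minimizer, and M$(a,b)$ gives

$$\Delta_{k+1}=r^2\Delta_k>0\qquad(k\ge n-1).$$

We construct slow trajectories on quadratics. Since the algorithm starts with an empty memory, we must also lead it onto them. The next lemma does this by changing the quadratic far from the origin.

**Lemma 3** Let $A$ and $H$ be symmetric matrices with eigenvalues in $(\mu,L)$. Let $d_1,\dots,d_N$ be nonzero and $H$-conjugate, and put $V_k=\operatorname{span}\{d_1,\dots,d_k\}$. Given $\bar x$ and $R>0$, there are $f\in C^\infty$ satisfying (H1) and (H2), and points $x_0,\dots,x_N=\bar x$, such that $f(x)=\frac12x^TAx$ for $\|x\|\le R$ and

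$$s_{k+1}\parallel d_{k+1},\qquad 0\ne g_k\in V_{k+1}\cap V_k^\perp\qquad(0\le k<N).$$

**Proof** Start with $f(x)=\frac12x^TAx$ and treat $k=N-1,\dots,0$ in turn. At every stage $f$ is a quadratic polynomial outside a ball, and its Hessian eigenvalues lie in a compact subinterval of $(\mu,L)$.

Let $P$ be the orthogonal projector onto $V_{k+1}$, and put

$$H'=PHP+\tfrac12(\mu+L)(I-P),\qquad q(x)=\tfrac12(x-x_{k+1})^TH'(x-x_{k+1}).$$

The eigenvalues of $H'$ lie in $(\mu,L)$. Choose $R'>R$ larger than the norms of $x_{k+1},\dots,x_N$, and such that $f$ is a quadratic polynomial for $\|x\|\ge R'$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\zeta(x)=\chi(\varepsilon\log(\|x\|/R'))$. For $\|x\|\ge R'$, the gradient and Hessian of $\zeta$ are $O(\varepsilon/\|x\|)$ and $O(\varepsilon/\|x\|^2)$, while $q-f$ and its gradient are $O(\|x\|^2)$ and $O(\|x\|)$. Hence the Hessian of $f+\zeta(q-f)$ is

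$$(1-\zeta)\nabla^2f+\zeta H'+O(\varepsilon),$$

uniformly in $x$. For small $\varepsilon$ we may replace $f$ by this function. It is unchanged for $\|x\|\le R'$ and equals $q$ far away.

Set $x_k=x_{k+1}-td_{k+1}$ with $t$ large. Then $g_k=-tPHd_{k+1}$. This is a nonzero vector of $V_{k+1}$, and conjugacy makes it orthogonal to $V_k$. ∎

Whenever $\operatorname{cond}(A)<\kappa$, we can choose $\mu$ and $L=\kappa\mu$ as Lemma 3 requires. We always take $R$ so large that the slow trajectory lies in the open ball.

### 4.1 The limit imposed by the stored steps

**Lemma 4** Let $B\le a$, $n=a+1$ and $0<r<1$. Suppose that $C=(c_{i-l})$, with indices modulo $n$, is a symmetric positive definite circulant matrix with $\operatorname{cond}(C)<\kappa$ and $c_t=r^t$ for $0\le t\le B$. Then $r$ is attainable.

**Proof** Index the standard basis $e_k$ modulo $n$. Apply Lemma 3 with $A=C^{-1}$, $H$ a multiple of $I$, $N=a$, $d_i=e_{i-1}$ and $\bar x=r^aCe_a$. Continue the sequence by $x_k=r^kCe_k$ for $k\ge a$. Then $g_k\parallel e_k$ for all $k\ge0$, and $\Delta_k=r^{2k}/2$ for $k\ge a$. It remains to check (4).

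For $k<a$ we have $S_k=\operatorname{span}\{e_0,\dots,e_k\}$ and $s_{k+1}\parallel e_k$, so (4) holds.

For $k\ge a$ the stored gradients span $e_{k+1}^\perp$. It therefore suffices to show $s_i\perp e_{k+1}$ for $k-b+1\le i\le k+1$. If $i\le a$, then $s_i\parallel e_{i-1}$, and $1\le(k+1)-(i-1)\le B<n$. If $i>a$, then both $e_{k+1}^Tx_i$ and $e_{k+1}^Tx_{i-1}$ equal $r^{k+1}$. ∎

We use Lemma 4 in two forms.

(C1) If $b=0$, every $r$ with $0<r<(\kappa-1)/(\kappa+a)$ is attainable. Take $c_0=1$ and all other $c_t=r$. The eigenvalues are $1-r$ and $1+ar$.

(C2) Let $w(\theta)=\sum_{|t|\le d}c_te^{it\theta}$ be even and positive, with $\max w<\kappa\min w$ and $c_t=r^{|t|}$ for $|t|\le B$. If $a\ge d+B$, then $r$ is attainable. Take the circulant with eigenvalues $w(2\pi l/n)$. Its entries $\sum_lc_{t+ln}$ equal $c_t$ for $0\le t\le B$.

We call $w$ the symbol of the sequence $(c_t)$. In the next example the iterate is a bump of width about $(B\kappa)^{1/3}$ that travels around the coordinates and shrinks slowly. Put

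$$T_1=\max\{\kappa/a,\sqrt\kappa\},\qquad T_2=(\kappa^2/B)^{1/3}.$$

**Lemma 5** If $T_2\ge6T_1$, then some $r\ge1-66/T_2$ is attainable.

**Proof** Let $j=\lceil(B\kappa)^{1/3}\rceil$, $\varepsilon=33j/\kappa$ and $r=1-\varepsilon$. Since $j\le2\kappa/T_2$, we have

$$\frac{33B}{j^2}\le\varepsilon\le\frac{66}{T_2},\qquad \varepsilon B\le\frac{66\kappa^2}{T_2^4}<\frac18,\qquad a\ge3j.$$

In particular $B\le j/2$.

The triangle $\Lambda_i(t)=(i-|t|)_+$ has the nonnegative symbol $\sin^2(i\theta/2)/\sin^2(\theta/2)$. Let

$$\phi=(\Lambda_j*\Lambda_j)/W,\qquad W=\sum_t\Lambda_j(t)^2=j(2j^2+1)/3.$$

Then $\phi$ is even, $\phi_0=1$, its symbol is nonnegative, and it vanishes for $|t|>2j-2$. The first difference of $\Lambda_j$ consists of $j$ entries $1$ followed by $j$ entries $-1$. Taking its autocorrelation gives

$$2\phi_t-\phi_{t-1}-\phi_{t+1}=(2j-3t)/W\le3/j^2\qquad(0\le t\le j).$$

Hence $\phi$ is concave on $[0,B]$, and

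$$0\le\phi_{t-1}-\phi_t\le3B/j^2\le\varepsilon/4\qquad(1\le t\le B).$$

Next let $v=\frac\varepsilon4(\Lambda_B+\Lambda_{B+1})$. It is linear on $[0,B]$ with slope $-\varepsilon/2$. Its symbol is at least $\varepsilon/8$, because

$$|\sin(\theta/2)|\le|\sin(B\theta/2)|+|\sin((B+1)\theta/2)|.$$

Put $\gamma=(r^B-\varepsilon/4)/\phi_B$. Since $7/8\le r^B\le1-\varepsilon B/2\le\phi_B$, we have $0<\gamma\le1$. Define

$$\psi_t=r^{|t|}-\gamma\phi_t-v_t\quad(|t|\le B),\qquad \psi_t=0\quad(|t|>B).$$

This sequence is convex on $[0,B]$. It also satisfies $\psi_B=0$ and

$$\psi_{B-1}=\varepsilon r^{B-1}-\gamma(\phi_{B-1}-\phi_B)-\varepsilon/2\ge\varepsilon/8.$$

Therefore $\psi=\sum_{i=1}^B(\psi_{i-1}-2\psi_i+\psi_{i+1})\Lambda_i$ with nonnegative coefficients. Its symbol is nonnegative, as in Pólya's criterion.

The sequence $c=\gamma\phi+v+\psi$ has $c_t=r^{|t|}$ for $|t|\le B$, and its symbol satisfies $w\ge\varepsilon/8$. Positivity gives $|c_t|\le c_0=1$, so $w<4j$. Thus $\max w/\min w<32j/\varepsilon<\kappa$, and (C2) applies with $d=2j-2$. ∎

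### 4.2 The limit imposed by the stored gradients

Let $b\ge1$. We distinguish two cases.

- Case 1: $b\le a+1$. Put $n=\max\{a,b\}+2$ and $\eta=0$.
- Case 2: $b\ge a+2$. Put $n=a+b+1$ and $\eta=1/(4a)$.

**Lemma 6** Let $b\ge1$ and $1/2\le r<1$. There are a symmetric positive definite $n\times n$ matrix $A$ with

$$\operatorname{cond}(A)\le\min\left\{\frac{35a}{1-r},\frac{14}{(1-r)^2}\right\} \tag{8}$$

and points $\bar x_k$, $k\in\mathbb Z$, with the following properties. Here $\bar g_k=A\bar x_k$, and $\bar s_k$, $\bar S_k$ are formed as in (2) with no vector omitted.

(i) $\bar g_k^T\bar x_{k-t}=r^{2k}$ for $0\le t\le n-1$.

(ii) $\bar g_k^T\bar g_{k-t}=0$ for $1\le t\le a$.

(iii) $\bar s_{k-n+2},\dots,\bar s_k$ form an $A$-conjugate basis of $\bar g_k^\perp$.

(iv) $\bar S_k=\bar g_{k+1}^\perp$.

**Proof** Put $\tau=\sqrt{1-r^2}$ and define an orthogonal matrix by

$$Qe_0=re_0+\tau e_1,\qquad Qe_i=e_{i+1}\quad(1\le i\le n-2),\qquad Qe_{n-1}=re_1-\tau e_0.$$

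This is a matrix form of Szegő quadrature for the Poisson kernel (Jones, Njåstad and Thron, 1989). For $0\le t\le n-1$,

$$Q^te_0=r^te_0+\tau\sum_{i=1}^tr^{t-i}e_i.$$

These vectors span $\mathbb R^n$, and $e_0^TQ^te_0=r^{|t|}$ for $|t|\le n-1$. Also

$$Q^{n-1}(Q-rI)=-(I-rQ), \tag{9}$$

because both sides commute with $Q$ and send $e_0$ to $\tau(re_1-\tau e_0)$.

Define

$$D(z)=(1-rz)(1-r/z),\qquad K(z)=1+\eta-\eta\sum_{|t|\le a}r^{|t|}z^t,\qquad \lambda=\eta(1-r^2)+DK.$$

The matrix $A=\lambda(Q)$ is symmetric and commutes with $Q$. On the unit circle, $1/2\le K\le3/2$, so $(1-r)^2/2\le\lambda\le7$. For (8) it remains to show $\lambda(z)\ge(1-r)/(5a)$ at each eigenvalue $z$ of $Q$.

In Case 2 this follows from the term $\eta(1-r^2)$. In Case 1, equation (9) gives

$$(1-z)(1-z^{n-1})=-(1-r)z(1+z^{n-2}).$$

With $u=|1-z|$, we get $(n-1)u^2\ge(1-r)(2-(n-2)u)$. Since $D(z)=(1-r)^2+ru^2$ and $n-1\le3a$,

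$$2(1-r)\le(n-1)\big(u^2+(1-r)u\big)\le9aD(z).$$

This proves (8).

Now put $\bar x_k=r^kA^{-1/2}Q^ke_0$. Property (i) follows from $e_0^TQ^te_0=r^t$. The same moments give

$$e_0^TQ^tD(Q)e_0=\begin{cases}1-r^2,&t=0,\\0,&1\le|t|\le n-2.\end{cases}$$

This is (ii) in Case 1. In Case 2 we have $2a\le n-2$, so for $1\le t\le a$,

$$e_0^TQ^t\lambda(Q)e_0=\eta(1-r^2)r^t-(1-r^2)\eta r^t=0,$$

which is again (ii).

By (i), the steps are nonzero and $\bar g_k\perp\bar s_i$ for $k-n+2\le i\le k$. Since $A\bar s_k=\bar g_k-\bar g_{k-1}$, any $n-1$ consecutive steps are conjugate. This proves (iii).

By (ii), (iii) and $b\le n-2$, we have $\bar S_k\subseteq\bar g_{k+1}^\perp$. Multiplying out the definition of $\lambda$ gives

$$\lambda(z)=(1+\eta)D(z)+\eta r^{a+1}\big[z^a(z-r)+z^{-a-1}(1-rz)\big].$$

In Case 2, (9) says that $Q^a(Q-rI)=-Q^{-b}(I-rQ)$. Using $\bar s_{k+1}=-(I-rQ)\bar x_k$ and $Q^{-t}\bar s_k=r^t\bar s_{k-t}$, we obtain in both cases

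$$-\bar g_k=(1+\eta)(\bar s_{k+1}-r^2\bar s_k)+\eta r^{a+1}\big(r^{a+1}\bar s_{k-a}-r^b\bar s_{k-b+1}\big). \tag{10}$$

Thus $\bar s_{k+1}\in\bar S_k$. Apply (10) at $k-i$ for $i=1,\dots,a-1$ in turn. It gives $\bar s_{k-i}\in\bar S_k$ in Case 1, and $\bar s_{k-i-b+1}\in\bar S_k$ in Case 2. So $\bar S_k$ contains $\bar s_{k-n+3},\dots,\bar s_{k+1}$, and (iv) follows from (iii). ∎

**Lemma 7** If $b\ge1$ and $\kappa\ge64$, then $r=1-\min\{36a/\kappa,4/\sqrt\kappa\}$ is attainable.

**Proof** Lemma 6 applies and gives $\operatorname{cond}(A)<\kappa$. Use Lemma 3 with $H=A$, $N=n-1$ and $\bar x=\bar x_{n-1}$. Take $d_i=\bar s_i$, except that in Case 2 the first $a-1$ of these vectors are put in an order to be chosen below. Continue by $x_k=\bar x_k$ for $k\ge n-1$, where $\Delta_k=r^{2k}/2$. We verify (4).

Let $n-1-a\le k\le n-1$. Then $V_k=\operatorname{span}\{\bar s_1,\dots,\bar s_k\}$. By (ii) and (iii), the vectors $\bar g_k,\dots,\bar g_{n-1}$ are an orthogonal basis of $V_k^\perp$. Consequently $g_k\parallel\bar g_k$ for all $k\ge n-1-a$.

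For $k\ge n-2$, every stored gradient and step is therefore parallel to its barred counterpart. In Case 2 the reordered steps have already left the memory, since $k-b+1\ge a$. Hence $S_k=\bar S_k$, and (4) follows from (iii) and (iv).

For $k<n-2$ we have $S_k\subseteq V_{k+1}$ and $g_{k+1}\perp V_{k+1}$. It suffices to prove $S_k=V_{k+1}$. This holds for $k<a$, when all gradients are stored. It also holds for $k\le b$, when $g_k$ and all steps are stored. That finishes Case 1.

In Case 2 there remain the indices $k=b+i$ with $1\le i\le a-2$. The stored gradients $g_b,\dots,g_k$ span $V_{k+1}\cap V_b^\perp$. If $P$ is the orthogonal projector onto $V_b$, it is enough that

$$Pd_{i+1},\dots,Pd_{b+i}\quad\text{span }V_b. \tag{11}$$

Projecting $\bar S_{n-2}=V_{n-1}$ onto $V_b$ annihilates its generating gradients. Hence

$$\bar s_a,\dots,\bar s_b,\ P\bar s_{b+1},\dots,P\bar s_{b+a-1} \tag{12}$$

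is a basis of $V_b$. Start from the basis $\bar s_1,\dots,\bar s_b$ and insert $P\bar s_{b+i}$ for $i=1,\dots,a-1$ in turn. By the independence of (12), the expansion of $P\bar s_{b+i}$ in the current basis involves one of the remaining vectors among $\bar s_1,\dots,\bar s_{a-1}$. Remove that vector and call it $d_i$. This order satisfies (11). ∎

**Theorem 2** For all $a\ge1$, $b\ge0$ and $\kappa>1$,

$$\frac1{15T}\le1-\rho(a,b,\kappa)\le1-\rho_2(a,b,\kappa)\le\frac{1296}{T}.$$

If $T\ge1296$, then some $r\ge1-216/T$ is attainable.

**Proof** Theorem 1 gives $1-\rho\ge1-e^{-1/(14T)}\ge1/(15T)$. The middle inequality holds by definition. The last is trivial for $T<1296$, and otherwise it follows from the final assertion.

So let $T\ge1296$. If $T_2\ge6T_1$, apply Lemma 5. Otherwise $T<6T_1$. For $b\ge1$, Lemma 7 applies because $\kappa\ge T$, and it gives $1-r\le36/T_1\le216/T$.

For $b=0$ we cannot have $T_1=\sqrt\kappa$, since $T=\kappa^{2/3}<6\sqrt\kappa$ would imply $T<1296$. Thus $T_1=\kappa/a$, and (C1) applies with $1-r=2a/\kappa\le12/T$. ∎

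## 5. Exact Convergence Factors

For $C^2$ functions, every run that converges only linearly gives rise to a moment problem. For an even measure $\nu$ on the circle, write $\hat\nu(t)=\int\cos t\theta\,d\nu$. We identify a function $w$ with the measure $w\,d\theta/(2\pi)$.

**Lemma 8** Let $f\in C^2$ satisfy (H1) and (H2), and suppose that M$(a,b)$ gives $r=\limsup_k\Delta_k^{1/(2k)}>0$. Then there are an even probability measure $\sigma$ and an even measure $\nu$ with

$$\sigma\le\nu\le\kappa\sigma,\qquad \hat\sigma(t)=0\quad(1\le t\le a),\qquad \hat\nu(t)=r^t\hat\nu(0)\quad(1\le t\le B). \tag{13}$$

**Proof** The matrix $C=L\nabla^2f(x^*)^{-1}$ has eigenvalues in $[1,\kappa]$, and $L(x_k-x^*)=Cg_k+o(\|g_k\|)$. By (5),

$$g_k^TCg_{k-t}=g_k^TCg_k+o(\|g_k\|^2+\|g_{k-t}\|^2)\qquad(1\le t\le B). \tag{14}$$

Since $2\mu\Delta_k\le\|g_k\|^2\le2L\Delta_k$, we have $\limsup_k\|g_k\|^{1/k}=r$.

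Fix $0<r_-<r<r_+$ and an integer $M$. Define weights by $\omega_0=1$, with $\omega_{k-1}/\omega_k=r_-$ for $k\le M$ and $\omega_{k-1}/\omega_k=r_+$ for $k>M$. Then $Z=\sum_k\omega_k^2\|g_k\|^2$ is finite, and $Z\to\infty$ as $M\to\infty$. Put

$$G(\theta)=Z^{-1/2}\sum_{k\ge0}\omega_kg_ke^{ik\theta}.$$

The measures $\sigma$ and $\nu$ with densities $G^*G$ and $G^*CG$ are even, and $\sigma$ has mass one. They satisfy the first two conditions of (13), by the bounds on $C$ and by (5). Moreover,

$$\hat\nu(t)=Z^{-1}\sum_{k\ge t}\omega_k\omega_{k-t}\,g_k^TCg_{k-t}.$$

As $M\to\infty$, any fixed number of initial terms contributes $o(1)$. By (14), $\hat\nu(t)$ lies between $r_-^t\hat\nu(0)-o(1)$ and $r_+^t\hat\nu(0)+o(1)$. Take weak subsequential limits, first as $M\to\infty$ and then as $r_\pm\to r$. ∎

Let $R_b$ be the largest $r\ge0$ for which an even measurable function $w$ satisfies

$$1\le w\le\kappa,\qquad \hat w(t)=r^t\hat w(0)\quad(1\le t\le b+1). \tag{15}$$

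The maximum exists by weak-* compactness. The Poisson kernel $\sum_tr^{|t|}e^{it\theta}$ has ratio $((1+r)/(1-r))^2$ between its extreme values. Therefore $R_b\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)>0$.

**Theorem 3** Let $\kappa>1$. The worst-case factor over $C^2$ functions has the following values.

(i) If $a(a+1)(a+2)\le6(\kappa+a)$, then

$$\rho_2(a,0,\kappa)=\left(\frac{\kappa-1}{\kappa+a}\right)^2.$$

(ii) For every $b\ge0$, $\lim_{a\to\infty}\rho_2(a,b,\kappa)=R_b^2$.

(iii) $R_0=\cos\varphi$, where $\varphi\in(0,\pi/2)$ solves

$$\tan\varphi-\varphi=\frac{\pi}{\kappa-1}.$$

As $b\to\infty$, $R_b$ tends to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Proof** For any real $c$, conditions (13) imply

$$(r-c)\hat\nu(0)=\int(\cos\theta-c)\,d\nu\le-c+(\kappa-1)\int(\cos\theta-c)_+\,d\sigma. \tag{16}$$

(i) The lower bound is (C1). For the upper bound, put $c=(\kappa-1)/(\kappa+a)$ and $n=a+1$. Let $F\ge0$ be the symbol of $\Lambda_n/n^2$. Using $1-\cos t\theta\le t^2(1-\cos\theta)$, we find

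$$1-F(\theta)\le\frac{n^2-1}{6}(1-\cos\theta).$$

The hypothesis says that $(1-c)(n^2-1)\le6$. Hence $(\cos\theta-c)_+\le(1-c)F(\theta)$. Since $F$ has degree $a$, we have $\int F\,d\sigma=1/n$. The right side of (16) is then at most $-c+(\kappa-1)(1-c)/n=0$, so $r\le c$.

(ii) Let $w$ satisfy (15) with $r=R_b$, and fix $0<s<1$. Since $w$ is not constant, its Poisson integral $\sum_ts^{|t|}\hat w(t)e^{it\theta}$ takes values in a compact subset of $(1,\kappa)$. So does a partial sum of sufficiently high degree $d\ge B$. After division by $\hat w(0)$, (C2) shows that $sR_b$ is attainable for all large $a$. Letting $s\to1$ gives $\liminf_a\rho_2\ge R_b^2$.

Conversely, choose runs with $a\to\infty$ whose factors tend to $\limsup_a\rho_2$. Take a weak limit of their measures from Lemma 8. All nonconstant Fourier coefficients of the limit $\sigma$ vanish, so it is the uniform measure. The limit $\nu$ therefore has a density satisfying (15) with $r^2=\limsup_a\rho_2$. Hence $\limsup_a\rho_2\le R_b^2$.

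(iii) For uniform $\sigma$ and $c=\cos\varphi$, the right side of (16) is

$$-\cos\varphi+\frac{\kappa-1}{\pi}(\sin\varphi-\varphi\cos\varphi)=0.$$

Equality holds in (16) when $w=\kappa$ on $|\theta|\le\varphi$ and $w=1$ elsewhere. Thus $R_0=\cos\varphi$.

Finally, $R_b$ is nonincreasing, with some limit $r<1$. A weak-* limit of the corresponding functions $w$ is a multiple of the Poisson kernel with parameter $r$. Hence $((1+r)/(1-r))^2\le\kappa$, which matches the lower bound noted after (15). ∎

For $a=1$, part (i) is the classical Kantorovich factor of steepest descent. For $b=0$ and $a\to\infty$, the factor tends to $\cos^2\varphi$, and

$$1-\cos^2\varphi\sim(3\pi/\kappa)^{2/3}\qquad(\kappa\to\infty).$$

## References

Cragg, E.E., and Levy, A.V. (1969). Study on a supermemory gradient method for the minimization of functions, *J. Optim. Theory Appl.*, 4: 191-205.

Crowder, H., and Wolfe, P. (1972). Linear convergence of the conjugate gradient method, *IBM J. Res. Develop.*, 16: 431-433.

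de Klerk, E., Glineur, F., and Taylor, A.B. (2017). On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, *Optim. Lett.*, 11: 1185-1199.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2023). Provable non-accelerations of the heavy-ball method, arXiv:2307.11291.

Jones, W.B., Njåstad, O., and Thron, W.J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle, *Bull. London Math. Soc.*, 21: 113-152.

Karimi, S., and Vavasis, S. (2012). Conjugate gradient with subspace optimization, preprint, Optimization Online.

Kuruzov, I., Dorofeev, I., and Gasnikov, A. (2026). Forgetting matters: when subspace optimization accelerates without the strong convexity parameter, arXiv:2611.00727.

Miele, A., and Cantrell, J.W. (1969). Study on a memory gradient method for the minimization of functions, *J. Optim. Theory Appl.*, 3: 459-470.

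Nemirovsky, A.S., and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Powell, M.J.D. (1976). Some convergence properties of the conjugate gradient method, *Math. Programming*, 11: 42-49.

Zhang, Zhiguang. (n.d.). A new method for unconstrained optimization problem, Department of Mathematics, Dezhou University.
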